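# Confluence in Distribution Lifts to Traces

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kenyon-Roberts and Ong gave a probabilistic lambda calculus, PPCF, a trace semantics that is confluent for each fixed outcome of the random choices. We ask which calculi have such a semantics. We prove that every probabilistic rewriting system that is confluent in distribution has one, provided its terms form a standard Borel space and its redex names are countable. Sampling may be continuous, and no termination is assumed. The converse fails in general, but holds when some strategy terminates almost surely from every term. For countably many terms, ordinary sequences of independent samples suffice as traces, if a step may replace a finite prefix of the sequence. A precise form of this property characterises confluence in distribution. We use these results to identify, semantically, the largest confluent extension of call-by-value reduction on almost surely terminating PPCF terms of ground type. We also show that schemes which only re-address samples cannot achieve this generality.

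## I. INTRODUCTION

There are two standard ways to give an operational semantics to a probabilistic program. One can rewrite a probability distribution of terms. Alternatively, one can draw all the random choices in advance, as a *trace*, and rewrite a single term deterministically. When the reduction order is fixed, the two views are interchangeable.

When the order is left open, they appear to come apart. Several probabilistic and quantum calculi are confluent as rewriting systems on distributions [3–5]. Yet the obvious trace semantics is not confluent even for $\mathsf{sample}-\mathsf{sample}$, whose result depends on which operand reads the trace first. Kenyon-Roberts and Ong [1, 2] solve this problem for PPCF. They index samples by *potential positions*, which follow a sample statement through all reduction sequences, and they prove confluence by a detailed analysis of overlapping redexes.

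Is confluence of traces a special feature of PPCF, or does it come with confluence in distribution? There is reason to expect the former. Confluence in distribution compares two reductions at a time. A trace must answer infinitely many reductions at once, and pairwise couplings cannot in general be combined. For terminating programs one could draw the result first and condition every step on it, but a divergent program has no result to draw.

*Contributions*

Our main result (Thm. III.1) is that confluence in distribution always lifts to traces, for systems with a standard Borel space of terms and countably many redex names. It is enough that distributions can be joined up to an arbitrarily small error in total variation. The proof grows a random reduction graph with a single sink, and attaches each missing reduction by a conditioned path. The converse is false (Ex. III.5), so in this setting the existence of a confluent trace semantics is the strictly *weaker* property. The two properties coincide if some strategy terminates almost surely from every term (Cor. IV.5).

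The semantics of [1] has a further property, which we call *freshness*: after a step, the remaining trace is distributed as a newly drawn trace for the new term. Thm. III.1 does not assert freshness. We obtain it, on ordinary sequential traces, by fixing a reference strategy and letting the other steps replace a finite prefix of the trace. A criterion on harmonic functions says exactly which strategies can serve as the reference (Thm. IV.4). With countably many terms, such a strategy exists if and only if the system is confluent in distribution (Thm. V.1).

Finally, [1, Sec. VIII] asks for a fuller description of the redexes that can be reduced without losing confluence. We give an exact, semantic answer for almost surely terminating (AST) terms of ground type (Cor. VI.2). It covers arbitrary measurable program transformations, including one for which no addressing scheme works (Prop. VI.3). All our constructions are measurable. We do not claim that they are computable.

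*Outline:* Sec. II sets up the two notions of confluence, and Sec. III proves the lifting theorem. Sec. IV treats sequential traces, and Sec. V constructs the strategies they need. Applications are in Sec. VI and related work in Sec. VII.

*Additional materials:* The appendices contain the proofs that are not given in the main text.

## II. PROBABILISTIC REWRITING

Measures are finite, and $\|\cdot\|$ is the total variation norm. We use three standard facts about kernels between standard Borel spaces [9]. Conditional laws can be chosen jointly Borel in a parameter, and so can Radon–Nikodym densities. Every probability kernel can be realised as a Borel function of its argument and a uniform random number.

### A. Confluence in distribution

**Definition II.1.** A *system* consists of a standard Borel space $X$ of *terms*, a countable set $A$ of *redex names*, and for each $a\in A$ a probability kernel $P_a$ from a Borel set $X_a\subseteq X$ to $X$. The *redexes* of $x$ are the elements of $A(x)=\{a\mid x\in X_a\}$, and $x$ is *normal* if it has none. The system is *countable* if $X$ is.

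For PPCF over a countable set of primitive functions, redex names are positions.

A *move* is a kernel
$$K(x)=\sum_a p_a(x)P_a(x)+\Big(1-\sum_a p_a(x)\Big)\delta_x,$$
where the Borel weights $p_a\ge0$ vanish off $X_a$ and have sum at most 1. A *schedule* is a finite composite of moves. For a measure $\rho$ and a schedule $K$, we write $\rho\to^*\rho K$ and call $\rho K$ a *reduct* of $\rho$. By the Radon–Nikodym theorem, one move takes $\rho$ to $\nu$ exactly when
$$\rho=\rho_0+\sum_a\rho_a,\qquad \nu=\rho_0+\sum_a\rho_aP_a,\tag{1}$$
for some measures $\rho_0,\rho_a$ with $\rho_a$ carried by $X_a$. Hence $\to^*$ is preserved by scaling and finite sums.

**Definition II.2.** Write $\rho\approx\rho'$ if $\inf\|\rho K-\rho'K'\|=0$, where $K,K'$ range over schedules. A system is *confluent in distribution* if $\rho\to^*\nu$ and $\rho\to^*\nu'$ imply $\nu\approx\nu'$.

Kernels contract the norm, so $\approx$ is closed under norm limits. It contains $\to^*$ and is preserved by scaling and finite sums.

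*Remark* II.3. Consider a countable system in which each term has finitely many redexes, each with finitely many outcomes. On finitely supported measures, $\to^*$ is the relation studied by Díaz-Caro and Martínez [3], who require exact joins. Their distribution confluence implies ours, by truncating $\rho$ and passing to the limit.

**Lemma II.4** (Cancellation). *If the system is confluent in distribution, then $\approx$ is an equivalence relation, and $\rho+\gamma\approx\rho'+\gamma$ implies $\rho\approx\rho'$.*

*Proof.* Suppose $\|\rho K-\rho'K'\|<\varepsilon$ and $\|\rho'L'-\rho''L\|<\varepsilon$. Confluence at $\rho'$ gives schedules $J,J'$ with $\|\rho'K'J-\rho'L'J'\|<\varepsilon$. Then $\|\rho KJ-\rho''LJ'\|<3\varepsilon$, which proves transitivity.

If $\rho+\gamma\approx\rho'+\gamma$, replacing one summand at a time gives $n\rho+\gamma\approx n\rho'+\gamma$. Divide by $n$ and let $n\to\infty$. □

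### B. Trace semantics

**Definition II.5.** A *trace semantics* consists of

- a standard Borel space $\Omega$ of *configurations*, with a Borel map $\pi:\Omega\to X$;
- a probability kernel $x\mapsto\mu_x$, with $\mu_x$ carried by the set $\pi^{-1}(x)$ of *traces of $x$*;
- Borel maps $T_a:\pi^{-1}(X_a)\to\Omega$.

For a word $w\in A^*$, let $T_w$ apply its letters in order. Put $x_w=\pi(T_w\omega)$, or $x_w=\bot$ if this is undefined. We require *adequacy*: under each $\mu_x$, on the event $\{x_w\in X_a\}$, the conditional law of $x_{wa}$ given the $x_v$ for all prefixes $v$ of $w$ is $P_a(x_w)$.

The semantics is *confluent* if the relation $\omega\Rightarrow T_a\omega$ is confluent on all of $\Omega$. It is *fresh* if $T_a$ sends $\mu_x$ to $\int P_a(x,\mathrm dy)\,\mu_y$ whenever $x\in X_a$.

Summing over words, adequacy shows that the correct probabilities are seen by any scheduler that chooses redexes using the terms seen so far and independent coins. Freshness implies adequacy, by induction on $w$. In this terminology, [1, Lem. VI.9 and D.5] say that potential positions give PPCF a fresh confluent trace semantics.

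## III. LIFTING CONFLUENCE TO TRACES

**Theorem III.1** (Lifting). *Every system that is confluent in distribution has a confluent trace semantics.*

In Sec. III-A and III-B we fix such a system.

### A. Exact joins

A *run* is a random sequence $(x_0,a_0,x_1,\dots,a_{L-1},x_L)$ with $L<\infty$ a.s. and $a_i\in A(x_i)$, such that on $\{L>i\}$ the conditional law of $x_{i+1}$ given $(x_0,a_0,\dots,x_i,a_i)$ is $P_{a_i}(x_i)$. The choice of redexes and the decision to stop may be random.

By (1), the laws of $x_{\min(n,L)}$ are reducts of the initial law, and they converge in norm to the final law. So the initial and final laws of a run are related by $\approx$. Conversely, executing a schedule and omitting its idle steps gives a run of bounded length.

Runs of unbounded length remove the error in Def. II.2.

**Lemma III.2** (Exact joins). *For probability measures $\rho\approx\rho'$, there are runs with initial laws $\rho$ and $\rho'$ that have the same final law. The laws of these runs can be chosen as Borel functions of $(\rho,\rho')$.*

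### B. Growing a diagram

A *diagram* is a finite acyclic directed multigraph with a root, from which every node is reachable, and exactly one sink. Each node carries a term. Each edge carries a *date* in $\mathbb N$ and a redex of the term at its source. Edges with the same source carry different redexes.

A word is *present* if it spells a path from the root, and then $t(w)$ is the term at the end of that path. Up to isomorphism there are countably many shapes of diagram, so diagrams form a standard Borel space.

The *view* of a node $u$ records the nodes from which $u$ is reachable, including $u$, together with their terms. It also records every edge leaving these nodes, with its redex and date. If the target of such an edge is not among these nodes, the target is left blank. The view of $u$ determines the view of each ancestor of $u$.

Fix $x\in X$, and enumerate the nonempty words as $w_1,w_2,\dots$, with prefixes before their extensions. We build random diagrams $D_0\subseteq D_1\subseteq\cdots$, where $D_0$ is one node carrying $x$. Let $V_k(w)$ be the view in $D_k$ of the node reached by $w$, or $\bot$ if $w$ is absent. We maintain the following invariant, which is vacuous for $k=0$.

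> $(I_k)$ For every word $v$ and every $b\in A$, on the event that $vb$ is present in $D_k$, the conditional law of $t(vb)$ given $V_k(v)$ is $P_b(t(v))$.

**Lemma III.3.** *Assume $(I_k)$. Almost surely on the event that $w$ is present in $D_k$, the conditional law $\kappa$ of the term at the sink, given $V_k(w)$, satisfies $\kappa\approx\delta_{t(w)}$.*

*Proof.* Enumerate $A$. From the node reached by $w$, repeatedly follow the outgoing edge with the least redex. This route ends at the sink. The view $V_k(wb_0\cdots b_{i-1})$ determines whether the route begins with $b_0\cdots b_i$. When it does, that view also determines $V_k(w)$ and the terms met before the edge $b_i$. By $(I_k)$ and the tower property, the route is a run conditionally on $V_k(w)$. Its initial and final laws are $\delta_{t(w)}$ and $\kappa$. □

*Stage $k$:* Write $w_k=wa$ and $V=V_{k-1}(w)$. Put $D_k=D_{k-1}$ unless $w$ is present, $a$ is a redex of $t(w)$, and $wa$ is absent. In that remaining case, let $u$ be the node reached by $w$. All new edges get date $k$.

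If $u$ is the sink, draw $y$ from $P_a(t(w))$ with new randomness, and append the one-step run $R=(t(w),a,y)$ at $u$.

Otherwise let $Z$ be the term at the sink, and let $\kappa$ be its conditional law given $V$. By Lem. II.4 and III.3, almost surely $\kappa\approx P_a(t(w))$. On the null event where this fails, do nothing. Lem. III.2 supplies laws $\beta$ and $\alpha$ of runs that start from $\kappa$ and $P_a(t(w))$ respectively and have the same final law. Proceed as follows.

1. Given $D_{k-1}$, draw $R$ from $\beta$ conditioned to start at $Z$. Append it at the sink.
2. Given $D_{k-1}$ and $R$, draw $R'$ from $\alpha$ conditioned to end at the last term of $R$.
3. Add $R'$ as a new path, identify its last node with the last node of $R$, and add an $a$-edge from $u$ to its first node.

The result is a diagram whose sink is the last node of $R$. This includes the cases where $R$ or $R'$ has length zero.

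Given the whole diagram, $R'$ is conditioned on its endpoint and may have the wrong transition probabilities. However, that conditioning averages out given what the nodes along $R'$ can see.

**Lemma III.4.** *$(I_{k-1})$ implies $(I_k)$.*

*Proof of Thm. III.1.* Let $D_\infty=\bigcup_kD_k$. By induction on length, almost surely, each word present in $D_\infty$ is present by the end of its own stage, and each node has an edge for every one of its redexes. Any two nodes lie in some $D_k$, so both reach the sink of $D_k$.

Let $\Omega$ consist of the rooted term-labelled graphs, up to isomorphism, in which

- every node is reachable from the root;
- every node has exactly one outgoing edge for each of its redexes;
- any two nodes have a common descendant.

Code such a graph by the partial map $t$ on $A^*$ and the relation of leading to the same node. The codes form a Borel subset of $(X\sqcup\{\bot\})^{A^*}\times2^{A^*\times A^*}$.

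Let $\pi$ return the term at the root. Let $T_a$ move the root along its $a$-edge and delete the nodes that become unreachable. Words leading to the same node give the same configuration, so $\Rightarrow$ is confluent.

Let $\mu_x$ be the law of $D_\infty$ with dates erased. Every choice in the construction can be made Borel in $x$, so $\mu$ is a kernel. If $w_k=wa$, then $V_k(w)$ determines the terms along $w$, so adequacy follows from $(I_k)$. □

### C. Failure of the converse

**Example III.5.** Take terms $x,0,u_1,u_2,\dots$, with $0$ normal. The term $x$ has two deterministic redexes, leading to $0$ and to $u_1$. The term $u_n$ has $2^{n+1}$ redexes. Each leads to $0$ with probability $2^{-n-1}$, and to $u_{n+1}$ otherwise. Every reduct of $\delta_{u_1}$ gives $0$ mass at most $1/2$, so the system is not confluent in distribution.

Give $0$ a single trace, and give the other terms sequences of independent uniform numbers. The step from $x$ to $u_1$ keeps the sequence. At $u_n$, the first entry selects uniformly one redex that leads to $0$. All other redexes lead to $u_{n+1}$ and drop that entry. This semantics is fresh. It is confluent, because every configuration reduces to $0$.

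The example works because a join of configurations may be chosen with knowledge of the trace.

## IV. SEQUENTIAL TRACES

A *strategy* $q$ is a family of Borel weights $q_a$, as for a move, that sum to 1 at each non-normal term. Thus strategies are memoryless and may be randomised. We write $Q$ for the corresponding move, which fixes normal terms, and $C_n=\frac1n\sum_{i<n}Q^i$. Each $\rho C_n$ is a reduct of $\rho$.

Let $\mathbb S=[0,1]^{\mathbb N}$, with product Lebesgue measure $\ell$. Split the first entry $s_0$ of $s\in\mathbb S$ into independent uniform numbers $s_0'$ and $s_0''$. At a non-normal term $x$, use $s_0'$ in a Borel way to select a redex $a$ and an outcome $y$ with joint law $q_a(x)P_a(x,\mathrm dy)$. At a normal term put $y=x$. Define
$$S(x,s)=(y,(s_1,s_2,\dots)).$$
This is a sequential trace semantics for $q$ alone, reading one entry per step. It sends $\rho\otimes\ell$ to $\rho Q\otimes\ell$. We want to extend it to all other redexes.

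**Definition IV.1.** A *prefix semantics over $q$* is a fresh trace semantics on a Borel set $\Omega\subseteq X\times\mathbb S$ closed under $S$, with $\mu_x=\delta_x\otimes\ell$, such that

(i) $T_a\omega=S\omega$ whenever $a$ is the redex selected at $\omega$;

(ii) whenever $T_a\omega$ is defined, $S^m\omega=S^nT_a\omega$ for some $m,n$.

By (ii), a step changes the sequence only by replacing a finite prefix with another finite prefix. Once all traces of each normal term are identified, a prefix semantics is confluent and remains fresh. Indeed, the $S$-orbits of any two reducts of a configuration meet by (ii), and by (i) these orbits are reductions until they reach a normal term.

**Definition IV.2.** A bounded Borel function $h$ is *harmonic for $q$* if $Qh=h$. The strategy $q$ is *cofinal* if every such $h$ satisfies $P_ah=h$ on $X_a$, for every $a$.

We use the following classical result, valid for any Markov kernel $Q$ on a standard Borel space.

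**Theorem IV.3** (Derriennic [10]; Aldous and Thorisson [11]; see [12, Ch. 6]). *Probability measures $\rho,\rho'$ satisfy $\|\rho C_n-\rho'C_n\|\to0$ if and only if $\rho(h)=\rho'(h)$ for every bounded Borel $h$ with $Qh=h$.*

**Theorem IV.4** (Prefix semantics). *In any system, there is a prefix semantics over $q$ if and only if $q$ is cofinal. In that case the system is confluent in distribution.*

**Corollary IV.5.** *Suppose that $q$ reaches a normal term almost surely from every $x$, and let $N(x)$ be the law of that normal term. The following are equivalent.*

*(i) The system is confluent in distribution.*

*(ii) It has a confluent trace semantics.*

*(iii) $\int P_a(x,\mathrm dy)N(y)=N(x)$ whenever $x\in X_a$.*

*(iv) It has a prefix semantics over $q$.*

*Proof.* Thm. III.1 gives (i)⇒(ii), and Thm. IV.4 gives (iv)⇒(i).

Assume (ii). Draw $\omega$ from $\mu_x$, and follow $q$ with independent coins from $\omega$ and from $T_a\omega$. By adequacy, both reductions terminate almost surely, and their results have the two laws in (iii). By confluence the results are equal. This proves (iii).

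Assume (iii). A harmonic $h$ satisfies $h=\lim Q^nh=Nh$, so $P_ah=P_aNh=Nh=h$ on $X_a$. Thus $q$ is cofinal, and Thm. IV.4 gives (iv). □

## V. CONSTRUCTING COFINAL STRATEGIES

The strategies of a countable system form a Polish space: the product, over non-normal $x$, of the probability simplices on $A(x)$ with their $\ell^1$ metrics.

**Theorem V.1** (Sequential traces suffice). *For a countable system, the following are equivalent.*

*(i) It is confluent in distribution.*

*(ii) It has a prefix semantics over some strategy.*

*(iii) It has a prefix semantics over each strategy in a comeagre set.*

The difficulty is that the two sides of a join may choose different redexes at the same term, whereas a strategy must treat them alike. Our first lemma resolves this conflict at a cost of half the mass.

Identify signed measures with elements of $\ell^1(X)$, and put $\mathcal N=\{\rho-\rho'\mid\rho\approx\rho'\}$. If the system is confluent in distribution, then $\mathcal N$ is a linear subspace, and Lem. II.4 gives $\xi^+\approx\xi^-$ for $\xi\in\mathcal N$. Also $g(Q-\mathrm{Id})\in\mathcal N$ for every $g\in\ell^1(X)$ and every strategy.

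**Lemma V.2** (Halving). *Suppose a countable system is confluent in distribution. For $\xi\in\mathcal N$ and $\varepsilon>0$, there are a strategy $q$ and $g\in\ell^1(X)$ with*
$$\|\xi+g(Q-\mathrm{Id})\|\le\tfrac12\|\xi\|+\varepsilon.$$

To iterate this, we must keep earlier decisions. To *freeze* a non-normal term $z$ is to replace its redexes by the single redex $\sum_ap_aP_a(z)$, where $p$ is a probability vector of full support on $A(z)$.

**Lemma V.3** (Freezing). *Suppose a countable system is confluent in distribution. Freezing a term preserves this property and leaves $\approx$ unchanged.*

*Proof of Thm. V.1.* Baire's theorem gives (iii)⇒(ii), and Thm. IV.4 gives (ii)⇒(i). Assume (i). For $\xi\in\mathcal N$ and $\varepsilon>0$, let
$$U(\xi,\varepsilon)=\{q\mid \|\xi+g(Q-\mathrm{Id})\|<\varepsilon\text{ for some finitely supported }g\}.$$
This set is open. We show that it is dense.

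Any nonempty open set contains all strategies that take certain full-support values on some finite set $F_0$. Put $g_0=0$. Suppose that full-support values have been prescribed on a finite set $F_j\supseteq F_0$, and that $g_j$ is supported on $F_j$. The residual $\xi_j=\xi+g_j(Q-\mathrm{Id})$ lies in $\mathcal N$, and is the same for all strategies with these values.

If $\xi_j=0$, stop. Otherwise freeze the terms of $F_j$ at their prescribed values. By Lem. V.3, Lem. V.2 applies to $\xi_j$ in the frozen system. It gives a strategy $q$ extending the prescription, and a vector $g$, with
$$\|\xi_j+g(Q-\mathrm{Id})\|<\tfrac34\|\xi_j\|.$$
Truncate $g$ to a finite set of non-normal terms. Then perturb $q$ on $\operatorname{supp}g\setminus F_j$ so that it has full support there. Both changes can be small enough to keep the strict inequality. Put $F_{j+1}=F_j\cup\operatorname{supp}g$, prescribe the values of $q$ there, and put $g_{j+1}=g_j+g$. Eventually $\|\xi_j\|<\varepsilon$, which proves density.

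Let $q$ belong to all the countably many sets $U(\delta_x-P_a(x),1/n)$. If $h$ is harmonic for $q$, then $g(Q-\mathrm{Id})$ annihilates $h$, so $|h(x)-P_ah(x)|\le\|h\|_\infty/n$ for all $n$. Hence $q$ is cofinal, and Thm. IV.4 gives (iii). □

Neither randomisation nor countability can be dropped.

**Example V.4** (Randomisation is needed). Let $L_0=\{0,1\}$ and $L_{n+1}=\{1,\dots,k_n\}^{L_n}$, where $k_n=2^{n+2}|L_n|$. A term $i\in L_n$ has one redex for each $v\in L_{n+1}$. This redex produces $v$ with its $i$th coordinate redrawn uniformly. Add a root with deterministic redexes to $0$ and $1$. Choosing redexes uniformly reduces any finitely supported probability law to the uniform law on $L_n$, for all large $n$. So the system is confluent in distribution.

Under a deterministic strategy, distinct terms of $L_n$ share at most one successor. A step from $L_n$ therefore lands on a shared successor with probability at most $2^{-n-2}$. Let $G$ be the set of terms that the strategy cannot reach from $1$, and let $h$ be the probability of eventually staying in $G$. Then $h$ is harmonic, $h(0)\ge1/2$ and $h(1)=0$. The two redexes of the root cannot both preserve $h$, so the strategy is not cofinal.

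**Example V.5** (Countability is needed). Let the free group on two generators act freely on a standard probability space $(X,m)$, preserving $m$. Take the generators and their inverses as deterministic redexes. By (1), every move on a measure can be undone, so the system is confluent in distribution.

If $q$ were cofinal, Thm. IV.3 would give $\|C_n(x)-C_n(ax)\|\to0$ for every $x$ and generator $a$. The probability vectors $p_n(\gamma)=\int C_n(x,\{\gamma x\})\,m(\mathrm dx)$ would then satisfy
$$\sum_\gamma|p_n(\gamma a)-p_n(\gamma)|\le\int\|C_n(x)-C_n(ax)\|\,m(\mathrm dx)\to0.$$
This is Reiter's condition for amenability, which the free group fails. In particular, Thm. III.1 cannot be obtained by finding a cofinal strategy.

## VI. APPLICATIONS

**Corollary VI.1.** *The untyped call-by-value calculus $\Lambda_\oplus^{\mathrm{cbv}}$ of [4] has a prefix semantics, and hence a fresh confluent trace semantics. So do the affine calculus $\lambda_1$ of [3] and the quantum calculus $\mathsf Q^*$ of [5], when restricted to the terms reachable from any countable set.*

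*Proof.* These systems are countable and finitely branching. Distribution confluence of $\lambda_1$ and $\mathsf Q^*$ is proved in [3, Sec. 6]. The calculus $\Lambda_\oplus^{\mathrm{cbv}}$ is confluent on multidistributions [4, Thm. 9]. This suffices, because by [3, Criterion 4.8] one need only join reductions that start at a single term and do not split weights. Apply Rem. II.3 and Thm. V.1. □

Now take PPCF over a countable set of primitive functions. Let $X$ be the Borel set of closed AST terms of type $\mathsf R$, and let $[\![M]\!]$ be the law of the call-by-value result of $M$. A call-by-value step stays in $X$ almost surely. Call a redex $a$ of $M$ *sound* if $\int P_a(M,\mathrm dM')[\![M']\!]=[\![M]\!]$.

**Corollary VI.2.** *Consider any system on $X$ whose normal terms are the numerals and which has call-by-value reduction as one of its strategies. It has a confluent trace semantics if and only if all its redexes are sound. It then has a prefix semantics over call-by-value.*

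*Proof.* Apply Cor. IV.5 to the call-by-value strategy. □

For example, drop the restrictions in [1, Def. VI.1], allowing $\beta$-reduction with any argument and sampling at any position. Among the resulting redexes that stay in $X$ almost surely, the sound ones form a Borel set. It is the *greatest* Borel set of them that contains the call-by-value redexes and has a confluent trace semantics.

The corollary also admits optimisations such as
$$\underline{\max}(\mathsf{sample},\mathsf{sample})\to\underline{\mathrm{sqrt}}(\mathsf{sample}).\tag{2}$$
No refinement of potential positions can handle this rule. Call a trace semantics *address-based* if it has the following properties, as the semantics of [1] does.

- The traces of a term are independent uniform entries indexed by a countable set of addresses.
- A step reads at most one entry, at an address determined by the term and redex. The new term is a function of that entry.
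- The new trace is the restriction of the old one along an injection of address sets. The injection avoids the address read, and depends only on the two terms and the redex.

**Proposition VI.3.** *Call-by-value reduction on $X$ together with (2) has a fresh confluent trace semantics, but no address-based confluent one.*

*Proof.* Both sides of (2) have distribution function $r^2$ on $[0,1]$, so Cor. VI.2 gives the first claim.

Suppose there were an address-based confluent semantics, and let $s$ be a random trace of the left side of (2). Applying (2) and evaluating gives a result $W$ that is a function of one entry $s_i$. Call-by-value first produces a uniform number $U$ that is a function of one entry $s_j$. It then produces a number $U'$ that is uniform given $s_j$. Confluence forces $W=\max(U,U')$ almost surely.

If $i=j$, then $W$ is determined by $s_j$, whereas $\max(U,U')$ is not. If $i\ne j$, then $W$ is independent of $U$, whereas $\mathbb E[\max(U,U')\mid U]=(1+U^2)/2$. □

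## VII. RELATED WORK AND FURTHER DIRECTIONS

The closest work is [1, 2], from which we take the idea of a confluent trace semantics. That construction is explicit and fresh, and concerns one calculus. To our knowledge, no general existence theorem was known. Confluence of distributions and its asymptotic consequences are developed in [3–6]. Kirkeby and Christiansen [7] study almost sure convergence to a single normal form. Dal Lago, Guerrieri and Heijltjes [8] recover confluence by separating the generation and use of random bits in the syntax. Pre-drawn stacks of random choices, which make particular processes independent of the order of updates, go back at least to Diaconis and Fulton [13].

Several of our tools are borrowed. The cancellation argument is Rådström's [14]. Lem. III.2 adapts the filling scheme for Markov processes [15], and the coupling in Thm. IV.4 is a shift-coupling [11]. Cofinal strategies are modelled on Klop's theorem that countable confluent rewriting systems have cofinal reductions [16]. They also resemble the random walks with trivial boundary on amenable groups [17, 18]. Fixing a strategy on successively larger sets follows Ornstein [19].

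*Further directions:* We do not know whether every uncountable system that is confluent in distribution has a *fresh* confluent trace semantics. Ex. V.5 rules out our route through cofinal strategies, but is not a counterexample, since it is deterministic. It would also be useful to know when the prefix replacements can be computed from finitely many entries of the trace.

*Conclusions:* For the systems of Def. II.1, a proof of confluence in distribution is already a proof that a confluent trace semantics exists. With countably many terms, or with a strategy that terminates almost surely from every term, the traces can be ordinary sequences of independent samples.

## APPENDIX A: SUPPLEMENTARY MATERIALS FOR SEC. III

*Proof of Lem. III.2.* Fix an increasing sequence of finite algebras that generates the Borel sets of $X$. Consider the moves with finitely many nonzero weights $p_a$, each equal to $\mathbf 1_{X_a}$ times a rational-valued function measurable for one of these algebras. Their composites form a countable set $\mathcal K$.

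For any measure $\rho$, the weights of any move can be approximated in $L^1(\rho)$ by weights of this kind: truncate the family, take conditional expectations, round down, and multiply by $\mathbf 1_{X_a}$. Treating one move at a time, every reduct of $\rho$ is a norm limit of reducts by schedules in $\mathcal K$. So the infimum in Def. II.2 can be taken over $\mathcal K$, and $\approx$ is Borel.

Put $\rho_0=\rho$ and $\rho_0'=\rho'$. Given $\rho_n\approx\rho_n'$, let $(K_n,K_n')$ be the first pair, in a fixed enumeration of $\mathcal K^2$, with $\|\rho_nK_n-\rho_n'K_n'\|\le2^{-n}$. Define
$$\gamma_n=\rho_nK_n\wedge\rho_n'K_n',\qquad\rho_{n+1}=\rho_nK_n-\gamma_n,\qquad\rho_{n+1}'=\rho_n'K_n'-\gamma_n.$$
Both remainders have mass at most $2^{-n}$, and $\rho_{n+1}\approx\rho_{n+1}'$ by Lem. II.4.

The first run starts with law $\rho$. In round $n$ it executes $K_n$, and then stops with probability $\mathrm d\gamma_n/\mathrm d(\rho_nK_n)$, evaluated at the current term. The mass entering round $n$ is $\rho_n$, and the mass stopping in it is $\gamma_n$. So the run stops almost surely, with final law $\sum_n\gamma_n$. The second run is defined symmetrically and has the same final law. All these operations are Borel in $(\rho,\rho')$. □

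*Proof of Lem. III.4.* Keep the notation of stage $k$. Which case of the construction applies is determined by $V$. We first record two facts.

(a) Given $D_{k-1}$, the path $R$ is a run. This is immediate if $u$ is the sink. Otherwise it holds because conditioning a run on its initial term gives a run, for almost every initial term.

(b) If $u$ is not the sink, then given $V$, the path $R'$ has law $\alpha$. Indeed, given $V$, the term $Z$ has law $\kappa$, so $R$ has law $\beta$. Its last term therefore has the final law of $\alpha$. Averaging the conditional laws of $\alpha$ over this term returns $\alpha$.

Fix $v$, $b$ and bounded Borel functions $f,g$. We must show that
$$g(V_k(v))\,\big(f(t(vb))-P_bf(t(v))\big)$$
has integral zero over the event that $vb$ is present in $D_k$. Partition this event according to the last edge $e$ of the path $vb$.

*Case 1: $e$ belongs to $D_{k-1}$.* This event is determined by $V_{k-1}(v)$. The source of $e$ is not the old sink, so it gains no ancestors. Its view changes by at most one edge with a blank target, namely the $a$-edge at $u$. That edge appears exactly when $w$ leads, within $V_{k-1}(v)$, to a node at which stage $k$ acts. This too is determined by $V_{k-1}(v)$. So $V_k(v)$ is a function of $V_{k-1}(v)$ on this event, and $(I_{k-1})$ applies.

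*Case 2: $e$ is the edge $a_i$ of $R$.* The ancestors of its source lie in $D_{k-1}$ or in the part of $R$ before $e$. The edge from $u$ into $R'$, if there is one, has a blank target in this view. Hence the event and $V_k(v)$ are determined by $D_{k-1}$ and the prefix $(x_0,a_0,\dots,x_i,a_i)$ of $R$. Apply (a).

*Case 3: $e$ is the edge from $u$ into $R'$.* This means that $b=a$ and that $v$ leads to $u$. The event and $V_k(v)$ are determined by $V$. By (b), given $V$, the first term of $R'$ has law $P_a(t(w))$.

*Case 4: $e$ is the edge $a_i$ of $R'$.* The ancestors of its source are the nodes in the view of $u$ and the nodes of $R'$ before $e$. The event and $V_k(v)$ are determined by $V$ and the prefix $(x_0,a_0,\dots,x_i,a_i)$ of $R'$. Apply (b) and the fact that $\alpha$ is the law of a run.

Each of these countably many parts contributes zero. □

## APPENDIX B: SUPPLEMENTARY MATERIALS FOR SEC. IV

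**Lemma B.1.** *Suppose that probability measures $\rho,\rho'$ agree on all functions harmonic for $q$. Then there is a coupling $(\omega,\omega')$ of $\rho\otimes\ell$ and $\rho'\otimes\ell$, Borel in $(\rho,\rho')$, under which the $S$-orbits of $\omega$ and $\omega'$ almost surely meet.*

*Proof.* Regard $X\times\mathbb S$ as a system with the single deterministic redex $S$, and put $\bar C_n=\frac1n\sum_{i<n}S^i$. By (1), two reducts of a measure differ by $\zeta(S-\mathrm{Id})$ for some finite signed measure $\zeta$. Since $\|\zeta(S-\mathrm{Id})\bar C_n\|\le2\|\zeta\|/n$, this system is confluent in distribution.

We have $(\rho\otimes\ell)\bar C_n=\rho C_n\otimes\ell$, so Thm. IV.3 gives $\rho\otimes\ell\approx\rho'\otimes\ell$. Lem. III.2 gives two runs, which are finite segments of $S$-orbits, with the same final law. Draw the first, and then draw the second conditioned to have the same endpoint. Their starting points form the required coupling. □

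*Proof of Thm. IV.4.* Suppose $q$ is cofinal. For $x\in X_a$ with $q_a(x)<1$, put
$$\rho_{x,a}=\frac1{1-q_a(x)}\sum_{b\ne a}q_b(x)P_b(x).$$
Every harmonic $h$ has integral $h(x)$ under both $\rho_{x,a}$ and $P_a(x)$. Take the coupling of Lem. B.1 for this pair. Realise the conditional law of its second component, given its first component $\omega$, as $\Phi_a(x,\omega,U)$, where $\Phi_a$ is Borel and $U$ is uniform. Define
$$T_a(x,s)=\begin{cases}S(x,s)&\text{if $a$ is selected at $(x,s)$, or $q_a(x)=1$,}\\ \Phi_a(x,S(x,s),s_0'')&\text{otherwise.}\end{cases}$$
Conditionally on the first case, $S(x,s)$ has law $P_a(x)\otimes\ell$. Conditionally on the second, it has law $\rho_{x,a}\otimes\ell$ and is independent of $s_0''$, so $T_a(x,s)$ again has law $P_a(x)\otimes\ell$. This proves freshness and Def. IV.1(i).

Condition (ii) fails only on a Borel set $B$ that is null for every $\mu_x$. Preimages under $S$ and the $T_a$ preserve this property. Remove all configurations that some finite composite of these maps sends into $B$. The remaining Borel set has full measure for every $\mu_x$ and is closed under all the maps. It carries a prefix semantics.

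Conversely, suppose there is a prefix semantics over $q$, and let $h$ be harmonic. Put $H(\omega)=\limsup_nh(\pi S^n\omega)$. Bounded martingale convergence gives $\int H\,\mathrm d\mu_x=h(x)$, and condition (ii) gives $H\circ T_a=H$. By freshness,
$$P_ah(x)=\int H\circ T_a\,\mathrm d\mu_x=h(x).$$
So $q$ is cofinal.

Finally, if $q$ is cofinal, every move preserves the integral of every harmonic function. Any two reducts $\nu,\nu'$ of a probability measure therefore satisfy $\|\nu C_n-\nu'C_n\|\to0$, by Thm. IV.3. Hence $\nu\approx\nu'$. The case of other finite measures follows by scaling. □

## APPENDIX C: SUPPLEMENTARY MATERIALS FOR SEC. V

*Proof of Lem. V.2.* Put $\rho_1=\xi^+$ and $\rho_2=\xi^-$. Since $\rho_1\approx\rho_2$, each has mass $\|\xi\|/2$, and there are reductions $\rho_i\to^*\nu_i$ with $\|\nu_1-\nu_2\|\le\varepsilon$.

Let $\varphi_i(x,a)$ be the mass that fires $a$ at $x$, summed over the finitely many moves of reduction $i$. Put $\varphi_i(x)=\sum_a\varphi_i(x,a)$. Let $q^i$ be a strategy with weights $\varphi_i(x,a)/\varphi_i(x)$ wherever $\varphi_i(x)>0$, and let $Q_i$ be its move. By (1),
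$$m_i:=\varphi_i+\nu_i=\rho_i+\varphi_iQ_i\in\ell^1(X).$$

The set $B=\{n\mid-m_2\le n\le m_1\}$ is compact and convex in $\ell^1(X)$. For $n\in B$, define pointwise
$$g_1=n^+\varphi_1/m_1,\qquad g_2=n^-\varphi_2/m_2,$$
with $0/0=0$, and put
$$\Psi(n)=(\rho_1+g_1Q_1)-(\rho_2+g_2Q_2).$$
Since $0\le g_i\le\varphi_i$, the continuous map $\Psi$ sends $B$ to itself. By Schauder's theorem it has a fixed point $n$.

Let $q$ agree with $q^1$ where $n>0$ and with $q^2$ elsewhere, and put $g=g_1-g_2$. Then $gQ=g_1Q_1-g_2Q_2$, so
$$\xi+g(Q-\mathrm{Id})=n-g=n^+\nu_1/m_1-n^-\nu_2/m_2.$$
At each term the absolute value is at most $\max(\nu_1,\nu_2)$. The norm is therefore at most $\|\nu_1\|+\varepsilon=\|\xi\|/2+\varepsilon$. □

*Proof of Lem. V.3.* Let $z$ be the frozen term, and mark relations of the frozen system with a subscript $z$. Each of its moves is a move of the original system. So it suffices to prove that $\rho\approx\rho'$ implies $\rho\approx_z\rho'$ for probability measures.

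Define $r(x)=\sup\{\nu(z)\mid\delta_x\to^*\nu\}$. Combining nearly optimal reductions on a large finite set of terms shows that
$$\rho(r)=\sup\{\nu(z)\mid\rho\to^*\nu\}.\tag{3}$$
A run stopped at its first visit to $z$ is a run of both systems. Hence (3) also holds for $\to_z^*$, and a bounded run from $\rho$ visits $z$ with probability at most $\rho(r)$. Also, by (3), reduction cannot increase the integral of $r$.

Let $C$ consist of $z$ and the terms reachable from it with positive probability. It is closed under all redexes. Since the frozen vector has full support, $C$ is the same in both systems.

*Case 1: $r(x)<1$ for some $x\in C$.* Then $\delta_z\to_z^*\eta$ for some $\eta$ with $\theta:=\eta(r)<1$. Given $\rho$ and $\varepsilon>0$, choose $\rho\to_z^*\nu$ with $\nu(z)\ge\rho(r)-\varepsilon$. We have $\nu(r)\le\rho(r)$ and $r(z)=1$, so the terms other than $z$ contribute at most $\varepsilon$ to $\nu(r)$. Reducing the part $\nu(z)\delta_z$ to $\nu(z)\eta$ gives a reduct whose $r$-integral is at most $\theta\rho(r)+\varepsilon$. By iteration, frozen reductions make the $r$-integral arbitrarily small.

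Now let $\rho\approx\rho'$, and choose frozen reducts $\rho_1,\rho_1'$ with $r$-integrals below $\varepsilon$. By Lem. II.4, $\rho_1\approx\rho_1'$. So the original system has bounded runs from these laws whose final laws are within $\varepsilon$. Stopping the runs at $z$ changes each final law by at most $2\varepsilon$. We obtain frozen reducts within $5\varepsilon$ of each other.

*Case 2: $r=1$ on $C$.* Let $\rho\approx\rho'$, and take bounded runs from them with final laws $\nu,\nu'$ within $\varepsilon$. Stop both runs on entering $C$. The stopped runs belong to the frozen system. Since $C$ is closed, stopping changes neither the final laws outside $C$ nor their total masses on $C$.

By (3) for $\to_z^*$, the parts on $C$ reduce to within $\varepsilon$ of $\nu(C)\delta_z$ and $\nu'(C)\delta_z$ respectively. We obtain frozen reducts within $3\varepsilon$ of each other.

In both cases $\varepsilon$ was arbitrary, so $\rho\approx_z\rho'$. □
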